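# Safe Updates of Abstract Awareness Models: Decidable at Schema Depth Two, Undecidable at Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closure problem asks which event models keep a class of models closed under product update. In the abstract awareness framework of Proietti, Velázquez-Quesada and Yuste-Ginel, classes are given by axiom schemas that may range over infinitely many objects, while an event model reads and changes only finitely many. Over an infinite set of objects, we ask whether a prescribed change can be made by *some* event model that preserves the class. The answer depends on how many modalities are nested above the object variables. For finitely many schemas of depth at most two, with no further conditions on the accessibility relations, the question is decidable and a suitable event model can be computed. This covers all combinations of the individual and group properties of that framework. At depth three the question is $\Sigma^0_1$-complete, already for schemas with one variable and some named objects, a fixed set of agents, and the task of giving one object to one agent. Undecidability persists over KD45 and S5 models.

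## 1 Introduction

Logics of awareness [5] attach to each agent, at each world, a set of items that she has at her disposal. Proietti, Velázquez-Quesada and Yuste-Ginel [15] treat these items as abstract objects, which may be formulas, arguments, justifications or normative demands. Each reading brings its own constraints, written as schemas such as $\mathrm O_i x\to\Box_i\mathrm O_i x$. Change is represented by event models [3], and so the *closure problem* arises: an update should not lead out of the intended class of models.

Closure has been studied for seriality [1], for other frame conditions [2] and for awareness of arguments [16]. The main theorem of [15] gives sufficient conditions for eight families of schemas. An example there shows what such conditions are for. The obvious event model for private forgetting destroys a desired property, and the authors find by hand another one that has the intended effect and preserves it. This suggests a general question. Given the schemas and the intended effect, is there a safe event model that has this effect?

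We determine the schema depth at which this question becomes undecidable, assuming infinitely many objects and no frame conditions beyond the schemas. If every object variable lies under at most two modalities, it is decidable (Theorem 1). No bound is assumed on the number of events, or on the depth of preconditions and goals. With three modalities, and with named objects allowed in schemas, one cannot even decide whether any safe event model ever gives a particular object to a particular agent (Corollary 1). The original question is also undecidable at depth three on the usual models of knowledge and belief (Theorem 3). The lower bounds use only the basic language, without common knowledge or iterated actions. They exploit the fact that a finite event model must respect the schemas for objects it cannot inspect.

The closest earlier results concern event model synthesis. Hales [7] and French, Hales and Tay [6] construct event models for epistemic goals over K, K45 and S5, where closure follows from conditions on the event frame. Schlögl, Kuznets and Cignarale [17] also preserve consistency of belief where possible, for a restricted class of goals. None of these works takes the class to be preserved as part of the input. Our decision procedure uses the cover formulas of modal automata [9], and it adapts to trees the idea, from delay games, of cutting lookahead into blocks [8, 10]. Related synthesis problems for tree transducers are studied in [12]. Unification in K, recently proved undecidable [14], asks for definable changes of valuation on an unchanged frame. Event models may also copy and delete worlds, and our reduction does not use that result.

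Section 2 states the problem. Section 3 presents the decision procedure, and Section 4 the undecidability results. Section 5 lists open questions. Full proofs are in the Appendix.

## 2 Basic framework

Let $\mathsf{Ag}$ be a finite non-empty set of agents, and let $\mathsf{At}$ and $\mathbf O$ be countably infinite sets of atoms and objects. The first two definitions are those of [15].

**Definition 1 (Models and language).** An *$\mathbf O$-model* $\mathcal M=(W,R,\mathcal O,V)$ is a Kripke model with a relation $R_i$ for each agent $i$ and a set $\mathcal O_i(w)\subseteq\mathbf O$ for each agent and world. Formulas are given by
$$\varphi::=\top\mid p\mid \mathrm O_i o\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi .$$
The formula $\mathrm O_i o$, read "$i$ owns $o$", is true at $w$ iff $o\in\mathcal O_i(w)$. We call $p$ and $\mathrm O_i o$ *basic formulas*, and write $\mathcal M\models\varphi$ for truth at all worlds.

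**Definition 2 (Event models).** An *event model* $\mathcal E=(S,T,\mathsf{pre},\mathsf{eff})$ has a finite non-empty set $S$ of events, relations $T_i$ on $S$, formulas $\mathsf{pre}(s)$, and disjoint finite sets $\mathsf{eff}^+_i(s),\mathsf{eff}^-_i(s)\subseteq\mathbf O$. An event $s$ is *executable* at the worlds satisfying $\mathsf{pre}(s)$.

The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(w,s)$ with $s$ executable at $w$, called *copies* of $w$. There is an $i$-arrow from $(w,s)$ to $(w',s')$ iff $wR_iw'$ and $sT_is'$. Atoms are inherited from $w$, and agent $i$ owns $(\mathcal O_i(w)\cup\mathsf{eff}^+_i(s))\setminus\mathsf{eff}^-_i(s)$. The product is defined when it has at least one world.

We write $[\mathcal E,s]\psi$ for "if $s$ is executable, then $\psi$ holds at the resulting copy", and $\langle\mathcal E\rangle\psi$ for "$\psi$ holds at some copy of the current world". We use two standard facts. The reduction axioms [15] effectively translate these expressions into formulas, using only basic formulas from $\psi$ and the preconditions. Global consequence from a finite set of formulas is decidable [4].

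**Definition 3 (Schemas).** A *schema* is a formula in which variables may occur in place of objects. Objects that occur in it are *named*. Its *instances* result from substituting objects, not necessarily distinct, for the variables. Its *object depth* is the largest number of modalities above an occurrence of a variable, or $0$ if there is no variable. For a finite set $\Gamma$ of schemas, $\mathfrak M(\Gamma)$ is the class of models in which all instances are true at all worlds.

All individual and group properties of [15] have object depth one, as does its deontic schema $\neg\mathrm O_i x\to\Diamond_i\mathrm O_i x$. Variable-free axioms, such as $\Diamond_i\top$ for seriality, have object depth zero whatever their modal depth.

**Definition 4 (Safety).** An event model $\mathcal E$ is *$\Gamma$-safe* if $\mathcal M\otimes\mathcal E\in\mathfrak M(\Gamma)$ whenever $\mathcal M\in\mathfrak M(\Gamma)$ and the product is defined. A *task* is a pair of formulas $(\varphi,\psi)$. It is *safely achievable over $\Gamma$* if some $\Gamma$-safe $\mathcal E$, called a *witness*, satisfies
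$$\mathcal M\models\varphi\to\langle\mathcal E\rangle\psi\qquad\text{for all }\mathcal M\in\mathfrak M(\Gamma).$$

The $\Gamma$-safe event models form the largest solution of the closure problem for $\mathfrak M(\Gamma)$. Safe achievability asks what that solution can do.

**Example 1 (Forgetting).** Let $\Gamma$ consist of the schemas $\neg\mathrm O_i x\to\Box_i\bigwedge_j\neg\mathrm O_j x$. Take
$$\varphi=\mathrm O_1o\wedge\mathrm O_2o\wedge\Box_2\mathrm O_1o,\qquad \psi=\neg\mathrm O_1o\wedge\mathrm O_2o\wedge\Box_2\mathrm O_1o .$$
The three-event model for private forgetting in [15] is a witness.

**Example 2 (Unmentioned objects).** Let $\Gamma=\{\mathrm O_1x\to\Diamond_1\mathrm O_2x\}$, and consider the task $(\top,\Box_1p)$. With finitely many objects one could take everything from agent 1 and delete her arrows to $\neg p$-worlds. With infinitely many there is no witness. Given a safe $\mathcal E$, choose an object $o$ that it does not mention. Take two worlds with $wR_1w'$, where $\mathrm O_1o$ holds only at $w$, $\mathrm O_2o$ holds only at $w'$, and all other basic formulas are false. Every copy of $w$ must see a copy of $w'$, so none satisfies $\Box_1p$.

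## 3 Safe updates, up to depth two

Call a schema *purely universal* if it has one variable, names no object, and is built from basic formulas and their negations by $\wedge$, $\vee$ and the $\Box_i$.

**Theorem 1 (Decidability).** *Let $\Gamma$ range over finite sets of schemas, each of which has object depth at most two or is purely universal. It is decidable, in elementary time, whether a given task is safely achievable over $\Gamma$. If it is, a witness can be computed.*

The proof has three steps. We pass to a finite vocabulary, describe the possible solutions by a finite automaton, and decide whether that automaton has a run definable by formulas.

**A finite vocabulary.** A *finite problem* is based on a finite set of basic formulas, divided into *static*, *mutable* and *hidden* ones. The mutable ones have the form $\mathrm O_io$. A formula over this set is *visible* if it contains no hidden basic formula. The problem consists of finite sets of formulas $\Delta,\Delta'$ and visible formulas $\varphi,\psi$.

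A *solution* is an event model $\mathcal E$ with visible preconditions and with effects on mutable formulas only, such that for every $\mathcal M\models\Delta$ we have $\mathcal M\models\varphi\to\langle\mathcal E\rangle\psi$ and, if the product is defined, $\mathcal M\otimes\mathcal E\models\Delta'$. The problem is *normal* if $\Delta$ has modal depth at most one, $\Delta'$ has modal depth at most two, and $\varphi,\psi$ contain no modality.

**Lemma 1.** *From an input of Theorem 1 one can compute, in exponential time, a normal finite problem that has a solution iff the task is safely achievable. Solutions can be converted effectively into witnesses.*

Fix a normal problem. A *letter* $h$ is a truth assignment to its basic formulas, and a *visible letter* is an assignment to the visible ones. Write $h[\lambda]$ for $h$ with its visible part replaced by $\lambda$. The *view* of a world consists of its letter and, for each $i$, the set of letters of its $i$-successors. The truth of $\Delta$ at a world depends only on its view. The truth of $\Delta'$ depends only on its letter and the sets of views of its $i$-successors.

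**An automaton.** The *outcome* of a set $B$ of events at a world $w$ is the pair $(h,U)$, where $h$ is the letter of $w$ and $U$ is the set of views of the copies $(w,s)$ with $s\in B$.

A *profile* $\pi=(\Lambda_\pi,\beta_\pi)$ consists of a set of visible letters and a set of pairs $(h,U)$. It describes a set of events by the visible letters it produces and the outcomes it may have. A *state* $q=(D_q,\Pi_q)$ consists of a set of letters and a set of profiles. It says which letters the current world may have, and which profiles are available there.

**Definition 5 (Scenarios and plans).** A *context* $\kappa=(a,(Q_i)_i)$ consists of a visible letter and a set of states for each agent.

- A *scenario* for $\kappa$ is a pair $\sigma=(h,(K_i)_i)$, where $h$ has visible part $a$ and $K_i\subseteq\{(r,h'):r\in Q_i,\ h'\in D_r\}$. Every $r\in Q_i$ must occur in $K_i$, and the view $(h,(\{h':(r,h')\in K_i\})_i)$ must satisfy $\Delta$.
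- A *plan* for $\kappa$ is a pair $y=(\lambda_y,(f_i)_i)$, where $\lambda_y$ is a visible letter agreeing with $a$ on static formulas, and $f_i(r)\subseteq\Pi_r$ for $r\in Q_i$. Put
$$\mathrm{view}(y,\sigma)=\Big(h[\lambda_y],\ \big(\{h'[\lambda']:(r,h')\in K_i,\ \pi\in f_i(r),\ \lambda'\in\Lambda_\pi\}\big)_i\Big).$$
- The plan $y$ is *sound* if the following always holds. Take a scenario. For each $i$, each $(r,h')\in K_i$ and each $\pi\in f_i(r)$, choose one or more sets $U$ with $(h',U)\in\beta_\pi$. Let $U_i$ be the union of all sets chosen for $i$. Then the letter $h[\lambda_y]$ and the sets of successor views $U_i$ satisfy $\Delta'$.

**Definition 6 (Transitions).** A pair $(q,\kappa)$ is a *transition* if:

- **(T1)** $h\in D_q$ for every scenario $(h,(K_i)_i)$ for $\kappa$.
- **(T2)** For each $\pi\in\Pi_q$ there is a set $Y$ of sound plans for $\kappa$ such that $\{\lambda_y:y\in Y\}=\Lambda_\pi$ and, for every scenario $\sigma=(h,(K_i)_i)$, we have $(h,\{\mathrm{view}(y,\sigma):y\in Y\})\in\beta_\pi$.

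A state $q$ is *successful* if some $\lambda\in\Lambda_\pi$ with $\pi\in\Pi_q$ satisfies $\psi$.

**Definition 7 (Definable runs).** Given visible formulas $X_q$, one for each state, put
$$\nabla\kappa:=a\wedge\bigwedge_i\Big(\bigwedge_{r\in Q_i}\Diamond_iX_r\wedge\Box_i\bigvee_{r\in Q_i}X_r\Big).$$
The family $(X_q)$ is a *definable run* if:

- **(R1)** $X_q\to\bigvee\{\nabla\kappa:(q,\kappa)\text{ is a transition}\}$ is valid in all models.
- **(R2)** In models of $\Delta$, every world satisfying $X_q$ has its letter in $D_q$.
- **(R3)** In models of $\Delta$, every $\varphi$-world satisfies $X_q$ for some successful $q$.

**Proposition 1.** *A normal finite problem has a solution iff it has a definable run.*

Depth two is used here. A scenario fixes the views of all copies of a world simultaneously, and $\Delta'$ needs nothing more about successors than their views.

**Bounding the lookahead.** The automaton is finite, but the formulas $X_q$ may have any modal depth. To handle this we cut models into layers of a fixed depth, and require a labelling of each layer that remains correct whatever the next layer contains. This requirement depends on a summary drawn from a fixed finite set.

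**Proposition 2.** *It is decidable in elementary time whether a normal finite problem has a definable run. If it has one, one can be computed.*

Theorem 1 follows from Lemma 1 and the two propositions, whose proofs are effective. If $\mathbf O$ were finite, the same procedure would apply to all schemas, by listing their instances and hiding nothing. The next section therefore needs infinitely many objects.

## 4 Safe updates, at depth three

A copy of a world can single out several of its successors by labelling copies of them. The copies thus encode relations between worlds. Unmentioned objects allow a schema to test these relations tuple by tuple. We use this to make an event model justify facts of arithmetic.

**Programs.** We use eleven *pointers*, arranged in a tree. The root $*$ has level 0. Its children $a,b,d,e,t$ have level 1. At level 2, $a$ has children $a',a''$ and $b$ has children $b',b'',b'''$. Write $\bar v$ for the parent of $v$.

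A *shape* is a set of pointers that contains $*$ and is closed under parents. An *assignment* of a shape in a frame $(W,R)$ is a map $g$ from the shape to $W$ with $g(\bar v)\,R\,g(v)$ for all $v\ne *$. Its *root* is $g(*)$.

**Definition 8 (Programs).** Take finitely many predicates $P$, each with a shape $\Sigma_P$. The *conditions* of shape $\Sigma$ are
$$\theta::=\top\mid\bot\mid\theta\wedge\theta\mid\theta\vee\theta\mid\exists v\,\theta'\mid\forall v\,\theta'\mid P[\iota].$$
Here $v\notin\Sigma$, and $\theta'$ has shape $\Sigma\cup\{v\}$. The map $\iota:\Sigma_P\to\Sigma$ preserves the parent relation, and $\iota(*)$ has level 0 or 1.

An *interpretation* $J$ on a frame gives each $P$ a set of assignments of $\Sigma_P$. Under an assignment $g$, the quantifiers on $v$ range over the successors of $g(\bar v)$, and $P[\iota]$ holds iff $g\circ\iota\in J(P)$.

A *program* gives each $P$ a condition $\theta_P$ of shape $\Sigma_P$. The interpretation $J$ is *supported* if every $g\in J(P)$ satisfies $\theta_P$, for every $P$.

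We write $P[\iota]$ by listing the images of the non-root pointers, with $\iota(*)$ as a superscript unless it is $*$. For example, $\mathsf{Succ}^b(b'',b')$ evaluates $\mathsf{Succ}$ with root $b$.

Ranks are defined inductively. A world $w$ has *rank* $|w|=n\in\mathbb N$ if all its successors have ranks and these ranks form exactly $\{0,\dots,n-1\}$. The following abbreviations are meant to compare ranks. Bound pointers are renamed when necessary.
$$\begin{aligned}
[b'<a]&:=\exists a'\,\mathsf{Le}(b,b',a,a')\\
[a\le b']&:=\forall a'\exists b''\,\big(\mathsf{Succ}^b(b'',b')\wedge\mathsf{Le}(a,a',b,b'')\big)\\
[b'\le a]&:=\mathsf{Zero}^b(b')\vee\exists b''\,\big(\mathsf{Succ}^b(b'',b')\wedge[b''<a]\big)\\
[a<b']&:=\exists b''\,\big(\mathsf{Succ}^b(b'',b')\wedge[a\le b'']\big)
\end{aligned}$$

Let $\mathcal C$ be a deterministic two-counter machine, started in state $q_0$ with both counters zero. Whether such a machine halts is $\Sigma^0_1$-complete [13]. The program of $\mathcal C$ contains the following clauses, where $\mathsf{Out}$ and $\mathsf{Main}$ have shape $\{*\}$.
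$$\begin{aligned}
\mathsf{Zero}(a)&:\ \ \forall a'\,\bot\\
\mathsf{Le}(a,a',b,b')&:\ \ \mathsf{Zero}^a(a')\vee\exists a''\exists b''\big(\mathsf{Succ}^a(a'',a')\wedge\mathsf{Succ}^b(b'',b')\wedge\mathsf{Le}(a,a'',b,b'')\big)\\
\mathsf{Succ}(a,b)&:\ \ (\exists b'\,[a\le b'])\wedge(\forall b'\,[b'\le a])\\
\mathsf{Out}&:\ \ (\exists a\,\mathsf{Out}^a)\ \vee\ \exists b\exists b'\forall a\,\big([b'<a]\vee[a<b']\big)\ \vee\ \exists a\exists t\,\big(\mathsf{Zero}(a)\wedge\mathsf{Run}_{q_0}(a,a,t)\big)\\
\mathsf{Main}&:\ \ \mathsf{Out}\vee\forall b\,\big(\mathsf{Zero}(b)\vee\exists a\,\mathsf{Succ}(a,b)\big)
\end{aligned}$$

It also has a predicate $\mathsf{Run}_q(a,b,t)$ for each machine state $q$, where $a,b$ hold the counters and $t$ is a countdown. If $q$ is halting, its condition is $\top$. If $q$ increments the first counter and moves to $q'$, its condition is
$$\exists e\exists d\,\big(\mathsf{Succ}(e,t)\wedge\mathsf{Succ}(a,d)\wedge\mathsf{Run}_{q'}(d,b,e)\big).$$
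If $q$ moves to $q'$ when the first counter is zero, and otherwise decrements it and moves to $q''$, its condition is
$$\exists e\,\Big(\mathsf{Succ}(e,t)\wedge\Big(\big(\mathsf{Zero}(a)\wedge\mathsf{Run}_{q'}(a,b,e)\big)\vee\exists d\,\big(\mathsf{Succ}(d,a)\wedge\mathsf{Run}_{q''}(d,b,e)\big)\Big)\Big).$$
The second counter is treated symmetrically.

Thus $\mathsf{Main}$ demands that the successors of a world be counted, unless $\mathsf{Out}$ provides an excuse. The excuses are an excused successor, a missing rank and a halting computation.

**Lemma 2.**

1. *Let $J$ be supported on a frame in which every world has a rank. Then $\mathsf{Succ}(a,b)$ implies $|b|=|a|+1$. If $\mathsf{Main}$ holds at $w$ and $\mathcal C$ makes at least $|w|$ steps, then for each $j<|w|-1$, $\mathsf{Succ}(a,b)$ holds at root $w$ for some $a,b$ with $|a|=j$.*
2. *If $\mathcal C$ halts, there are a number $k$ and a supported interpretation on every frame such that $\mathsf{Main}$ holds everywhere and, uniformly across frames, whether $g\in J(P)$ depends only on the $k$-bisimilarity classes of the worlds $g(v)$.*

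**From programs to schemas.** The agents are $0,1,2$ and the eleven pointers. Write $R,\Box,\Diamond$ for $R_1,\Box_1,\Diamond_1$. Name an object $c$. For each occurrence $\theta$ of a subcondition in the program and each pointer $v$ in its shape, name a further object $\ell_{\theta,v}$, called a *label*. Define
$$\lVert\theta\rVert_v:=\mathrm O_0\ell_{\theta,v}\wedge\mathrm O_vx\wedge\bigwedge_{v'}\Diamond\lVert\theta\rVert_{v'},\qquad\lVert\theta\rVert:=\Diamond\lVert\theta\rVert_*,$$
where $v'$ ranges over the children of $v$ in the shape of $\theta$.

The set $\Gamma_{\mathcal C}$ contains the following three schemas.

- **(A1)** $\mathrm O_1x\to\Diamond\mathrm O_2x$.
- **(A2)** $\mathrm O_0c\to\Box\mathrm O_0c$.
- **(A3)** $\Diamond_2\top\wedge(\mathrm O_0c\to\Box_2\mathrm O_0c)\wedge(\neg\mathrm O_0c\to\Box_2\neg\mathrm O_0c)$.

It also contains $\mathrm O_0c\to\gamma$ for each $\gamma$ below.

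- **(B1)** $\Diamond\mathrm O_*x\to\lVert\theta_{\mathsf{Main}}\rVert$.
- **(B2)** $\neg\lVert\theta\rVert$, for $\theta=\bot$.
- **(B3)** $\lVert\theta\rVert\to(\lVert\theta_1\rVert\star\lVert\theta_2\rVert)$, for $\theta=\theta_1\star\theta_2$ with $\star\in\{\wedge,\vee\}$.
- **(B4)** $\lVert\theta\rVert\to\lVert\theta'\rVert[\mathrm O_vx:=\top]$, for $\theta=\exists v\,\theta'$.
- **(B5)** $\lVert\theta\rVert[\mathrm O_{\bar v}x:=\mathrm O_{\bar v}x\wedge\Diamond\mathrm O_vx]\to\lVert\theta'\rVert$, for $\theta=\forall v\,\theta'$.
- **(B6)** $\lVert\theta\rVert\to\Diamond^j\lVert\theta_P\rVert[\mathrm O_vx:=\mathrm O_{\iota(v)}x]_{v\in\Sigma_P}$, for $\theta=P[\iota]$, where $j$ is the level of $\iota(*)$.

Substitutions are simultaneous. In (B1)–(B6), a formula $\mathrm O_vx$ occurs under exactly one more modality than the level of $v$. All the schemas have modal depth at most three.

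**Theorem 2 (Simulation of counter machines).** *The set $\Gamma_{\mathcal C}$ is computable from $\mathcal C$ and has the following properties.*

1. *If $\mathcal C$ halts, then $(\neg\mathrm O_0c,\mathrm O_0c)$ is safely achievable over $\Gamma_{\mathcal C}$.*
2. *If $\mathcal C$ makes at least $n$ steps, then every $\Gamma_{\mathcal C}$-safe $\mathcal E$ for which $\neg\mathrm O_0c\wedge\langle\mathcal E\rangle\mathrm O_0c$ is satisfiable in $\mathfrak M(\Gamma_{\mathcal C})$ has at least $n-1$ events.*

**Corollary 1 (Undecidability).** *Let $\Gamma$ range over finite sets of schemas of modal depth at most three, with one variable, fourteen agents and any named objects.*

1. *Safe achievability of the fixed task $(\neg\mathrm O_0c,\mathrm O_0c)$ is $\Sigma^0_1$-complete.*
2. *It is undecidable whether some $\Gamma$-safe event model turns $\neg\mathrm O_0c$ into $\mathrm O_0c$ at some world of some model in $\mathfrak M(\Gamma)$.*
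3. *No computable function of $\Gamma$ bounds the least number of events in a witness for this task.*

**Knowledge and belief.** Fix any combination of seriality, reflexivity, symmetry, transitivity and Euclideanness. Let $\mathfrak F$ be the class of models whose relations all have these properties. KD45 and S5 models are examples.

**Theorem 3 (Frame conditions).** *Replace $\mathfrak M(\Gamma)$ by $\mathfrak M(\Gamma)\cap\mathfrak F$ in Definition 4. Safe achievability of $(\neg\mathrm O_0c,\mathrm O_0c)$ remains undecidable for the sets $\Gamma$ of Corollary 1.*

## 5 Conclusion and future work

For finite sets of schemas of object depth at most two, with no further frame conditions, the search for a safe model of an action can be automated completely. At depth three it cannot. The difficulty lies only in the search, since checking a proposed event model is decidable at every depth (see the proof of Corollary 1).

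Three questions remain. The first is the exact complexity at depths one and two, for which we give only an elementary bound. The second is the position of the threshold on KD45 and S5 models, to which Theorem 1 does not apply. The third is whether depth three is still undecidable when schemas may not name objects.

## Appendix

### Proof of Lemma 1

**Step 1: finitely many objects.** Let $C$ be a finite non-empty set containing the objects named in $\Gamma,\varphi,\psi$, and fix $c_0\in C$. Let $m$ bound the number of variables in a schema, and let $C'$ be a set of $m$ further objects. The atoms of $\Gamma,\varphi,\psi$ are static. The formulas $\mathrm O_io$ are mutable for $o\in C$ and hidden for $o\in C'$. Let $\Delta$ be the set of instances of $\Gamma$ over $C\cup C'$, so that every model in $\mathfrak M(\Gamma)$ satisfies $\Delta$. We show that the task is safely achievable iff $(\Delta,\Delta,\varphi,\psi)$ has a solution.

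Let $\mathcal E$ be a solution, let $\mathcal M\in\mathfrak M(\Gamma)$, and let $\gamma$ be an instance of a schema in $\Gamma$. Some permutation $\rho$ of $\mathbf O$ fixes $C$ pointwise and sends $\gamma$ into $\Delta$. We have $\rho\mathcal M\models\Delta$ and $(\rho\mathcal M)\otimes\mathcal E=\rho(\mathcal M\otimes\mathcal E)$. Hence $\mathcal M\otimes\mathcal E\models\gamma$, and $\mathcal E$ is a witness.

Conversely, let $\mathcal E$ be a witness. After permuting objects outside $C$, we may assume that it mentions no object of $C'$. Define $\mathcal E^\flat$ by intersecting the effects with $C$ and, in the preconditions, replacing objects outside $C$ by $c_0$ and non-static atoms by $\bot$.

Given $\mathcal M\models\Delta$, define $\mathcal M^\sharp$ by making non-static atoms false and letting each object outside $C\cup C'$ be owned exactly as $c_0$ is. In $\mathcal M^\sharp$ every instance of $\Gamma$ is equivalent to a member of $\Delta$, so $\mathcal M^\sharp\in\mathfrak M(\Gamma)$. The products $\mathcal M\otimes\mathcal E^\flat$ and $\mathcal M^\sharp\otimes\mathcal E$ have the same frame and agree on the finite vocabulary. Thus $\mathcal E^\flat$ is a solution.

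**Step 2: purely universal schemas.** If an event model has no effect on $o\in C'$, the projection of the product onto $\mathcal M$ preserves arrows and leaves atoms and ownership of $o$ unchanged. The instance at $o$ of a purely universal schema is therefore preserved automatically. Obtain $\Delta'$ from $\Delta$ by deleting these instances. The problem $(\Delta,\Delta',\varphi,\psi)$ has the same solutions. In $\Delta'$, each hidden basic formula lies under at most two modalities.

**Step 3: naming subformulas.** Take a visible subformula $\Box_i\chi$ of $\Delta'$, $\varphi$ or $\psi$, with $\chi$ free of modalities. Replace it there by a fresh mutable formula $\delta$, and add the definition $\delta\leftrightarrow\Box_i\chi$ to both $\Delta$ and $\Delta'$.

A solution of the new problem yields one of the old by substituting $\Box_i\chi$ for $\delta$ in preconditions and dropping effects on $\delta$. Conversely, given an old solution $\mathcal E$, split each event $s$ into two, with inherited arrows and effects. One has precondition $\mathsf{pre}(s)\wedge[\mathcal E,s]\Box_i\chi$ and makes $\delta$ true. The other has precondition $\mathsf{pre}(s)\wedge\neg[\mathcal E,s]\Box_i\chi$ and makes it false. The reduction axioms turn these into visible formulas. The product is unchanged except that $\delta$ now satisfies its definition, so this is a solution of the new problem.

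Repeat this replacement, leaving the added definitions untouched. At the end, $\varphi$ and $\psi$ have no modalities, and every modality of $\Delta'$ outside the definitions has a hidden basic formula in its scope. So $\Delta'$ has modal depth at most two.

Finally, name the modal subformulas of $\Delta$ in the same way by fresh hidden atoms, adding their definitions to $\Delta$ alone. This merely expands the input models by atoms that occur neither in $\Delta'$ nor in a solution. Now $\Delta$ has modal depth at most one. The original $\Delta$ has exponential size, and the later steps are polynomial in it. ∎

### Proof of Proposition 1

We use *types*. All worlds have the same $0$-type. The $(n+1)$-type of a world is $(a,(N_i)_i)$, where $a$ is its visible letter and $N_i$ is the set of $n$-types of its $i$-successors. Every such tuple is the type of some world. There are finitely many $n$-types, each is defined by a visible formula, and each decides all visible formulas of modal depth less than $n$. For a type $u$, let $D(u)$ be the set of letters of worlds of type $u$ in models of $\Delta$.

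**From a run to a solution.** Order the contexts, and fix sets $Y(q,\kappa,\pi)$ as in (T2). The events are the triples $(q,\kappa,y)$, where $(q,\kappa)$ is a transition and $y$ is a sound plan for $\kappa$. (If there are none, use a single event with precondition $\bot$.) The precondition says that $X_q$ holds and that $\kappa$ is the first context for which $(q,\kappa)$ is a transition and $\nabla\kappa$ holds. The effects set the mutable formulas according to $\lambda_y$. Put
$$B(q,\pi)=\{(q,\kappa,y):(q,\kappa)\text{ is a transition},\ y\in Y(q,\kappa,\pi)\}.$$
The $i$-successors of $(q,\kappa,y)$ are the members of the sets $B(r,\pi)$ with $r\in Q_i$ and $\pi\in f_i(r)$.

Let $\mathcal M\models\Delta$. No event of $B(q,\pi)$ is executable where $X_q$ fails. If $w$ satisfies $X_q$, then (R1) selects a unique $\kappa$, and the executable events of $B(q,\pi)$ are those with this $\kappa$. The visible letters they produce form exactly $\Lambda_\pi$. Let $h$ be the letter of $w$, and put
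$$K_i=\{(r,h'):r\in Q_i\text{ and some $i$-successor of $w$ satisfies $X_r$ and has letter }h'\}.$$
By $\nabla\kappa$, (R2) and the truth of $\Delta$ at $w$, the pair $\sigma=(h,(K_i)_i)$ is a scenario.

Apply the description of executable events at the successors of $w$. It shows that $(w,(q,\kappa,y))$ has view $\mathrm{view}(y,\sigma)$. By (T2), the outcome of $B(q,\pi)$ at any $X_q$-world therefore lies in $\beta_\pi$.

Apply this last fact at the successors of $w$. The sets of views of the $i$-successors of $(w,(q,\kappa,y))$ are then unions $U_i$ of exactly the kind in Definition 5. Since $y$ is sound, $\Delta'$ holds at this copy. Finally, (R3) provides at each $\varphi$-world an executable event that makes $\psi$ true.

**From a solution to a run.** Let $\mathcal E$ be a solution. Splitting events according to the visible letter of the input world, we may assume that each event $s$ always produces the same visible letter $\lambda_s$. Let $k$ exceed the modal depth of all preconditions.

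For a $k$-type $u$ and a set $B$ of events, define a profile $\pi(B,u)$. Its first component contains the $\lambda_s$ for those $s\in B$ that are executable at type $u$. Its second contains the outcomes of $B$ at worlds of type $u$ in models of $\Delta$. Put
$$q(u)=\big(D(u),\{\pi(B,u):B\subseteq S\}\big),$$
and let $X_q$ be the disjunction of the $k$-types $u$ with $q(u)=q$. Condition (R2) is immediate. For (R3), take $B=\{s\}$ for an executable event $s$ that makes $\psi$ true.

For (R1), take a world in any model, with $(k+1)$-type $(a,(N_i)_i)$ and $k$-type $u$. It satisfies $\nabla\kappa$ for the context with letter $a$ and $Q_i=\{q(u'):u'\in N_i\}$. We show that $(q(u),\kappa)$ is a transition.

A scenario $\sigma=(h,(K_i)_i)$ can be *realised* as follows. Take a new root with letter $h$. For each $i$, each $u'\in N_i$ and each $h'$ with $(q(u'),h')\in K_i$, give the root one or more $i$-successors of type $u'$ and letter $h'$, each in its own disjoint model of $\Delta$. These exist because $h'\in D(u')$. The result satisfies $\Delta$. Every $u'\in N_i$ is used, so the root has $k$-type $u$. This proves (T1).

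Write $T_i[s]$ for the set of $i$-successors of an event $s$. For $s$ executable at $u$, define the plan $y_s$ with letter $\lambda_s$ and
$$f_i(r)=\{\pi(T_i[s],u'):u'\in N_i,\ q(u')=r\}.$$
In every realisation of $\sigma$, the copy of the root under $s$ has view $\mathrm{view}(y_s,\sigma)$.

To see that $y_s$ is sound, fix a scenario and a choice of sets $U$ as in Definition 5. For each $i,u',h'$ as above, and each $U$ chosen for $i$, $(q(u'),h')$ and $\pi(T_i[s],u')$, attach a successor of type $u'$ at which $T_i[s]$ has outcome $(h',U)$. Such a successor exists by the definition of the profile. In this realisation, the views of the $i$-successors of the root's copy under $s$ form exactly $U_i$. That copy satisfies $\Delta'$, because $\mathcal E$ is a solution.

For a profile $\pi(B,u)$, take $Y=\{y_s:s\in B\text{ executable at }u\}$. Its letters are the required ones. For each scenario $\sigma$, the pair $(h,\{\mathrm{view}(y,\sigma):y\in Y\})$ is the outcome of $B$ at the root of a realisation. This proves (T2). ∎

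### Proof of Proposition 2

For a visible letter $a$ and families $\mathcal Z_i$ of sets of states, let $F(a,(\mathcal Z_i)_i)$ be the set of states $q$ that have a transition $(q,(a,(Q_i)_i))$ such that, for each $i$:

- every state in $Q_i$ belongs to some member of $\mathcal Z_i$;
- every member of $\mathcal Z_i$ meets $Q_i$.

For a labelling $g$ of worlds by sets of states, put
$$(Fg)(w)=F\big(a,(\{g(w'):wR_iw'\})_i\big),$$
where $a$ is the visible letter of $w$. This operator is monotone for pointwise inclusion. Writing $g_X(w)=\{q:w\models X_q\}$, condition (R1) says that $g_X\subseteq Fg_X$ in every model.

Let $\mathcal G$ be a non-empty family of sets of states. Put $\mathcal V(u)=\mathcal G$ for the $0$-type. For $u=(a,(N_i)_i)$, let $\mathcal V(u)$ consist of all sets $F(a,(\mathcal Z_i)_i)$ such that each $\mathcal Z_i$ is contained in $\bigcup_{u'\in N_i}\mathcal V(u')$ and meets every $\mathcal V(u')$ with $u'\in N_i$. These families are non-empty. Put
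$$G(u)=\Big\{q\in\bigcap\mathcal V(u):D(u)\subseteq D_q\Big\}.$$

**Claim.** *A definable run exists iff there are $\mathcal G$ and $n\ge1$ such that, for every $n$-type $u$:*

- *(a) $G(u)\in\mathcal G$;*
- *(b) if some letter in $D(u)$ satisfies $\varphi$, then $G(u)$ contains a successful state.*

**Necessity.** Let $(X_q)$ be a definable run, and let $n$ exceed the modal depth of its formulas. Let $\mathcal G$ consist of all supersets of sets $g_X(w)$, for worlds $w$ of arbitrary models.

We show by induction on $m$ that, for each $m$-type $u$ and each $Z\in\mathcal V(u)$, some world $w$ of type $u$ has $g_X(w)\subseteq Z$. For $m=0$ this is the definition of $\mathcal G$. Now let $u=(a,(N_i)_i)$ and $Z=F(a,(\mathcal Z_i)_i)$. Take a new root with visible letter $a$. For each $i$, each $u'\in N_i$ and each $Z'\in\mathcal Z_i\cap\mathcal V(u')$, attach as an $i$-successor the world given by the induction hypothesis, in its own disjoint model. The root $w$ has type $u$, and (R1) with monotonicity gives $g_X(w)\subseteq Z$.

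For $m=n$, the set $g_X(w)$ depends only on $u$. It is thus contained in $\bigcap\mathcal V(u)$ and, by (R2), in $G(u)$. Hence (a) holds, and (b) follows from (R3).

**Sufficiency.** In any model, let $g(w)=G(u)$, where $u$ is the $n$-type of $w$. By (a) and induction on $m$, the set $(F^mg)(w)$ belongs to $\mathcal V(u_m)$, where $u_m$ is the $m$-type of $w$. Taking $m=n$ gives $g\subseteq F^ng$. Therefore
$$g^*:=\bigcup_{0\le m<n}F^mg\ \subseteq\ \bigcup_{1\le m\le n}F^mg\ \subseteq\ Fg^* .$$
The set $g^*(w)$ depends only on the $2n$-type of $w$, so $g^*=g_X$ for computable visible formulas $X_q$. These satisfy (R1), and (b) gives (R3).

For (R2), work in a model of $\Delta$. The labelling $g$ satisfies (R2) by the definition of $G$. Suppose that $g'$ satisfies it and that $q\in(Fg')(w)$ through a context $(a,(Q_i)_i)$. Let $K_i$ contain the pairs $(r,h')$ such that $r\in Q_i\cap g'(w')$ for some $i$-successor $w'$ of $w$ with letter $h'$. With the letter of $w$, these sets form a scenario, so (T1) puts that letter in $D_q$. Hence $Fg'$ satisfies (R2), and so does $g^*$. This proves the Claim.

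**Deciding the criterion.** For the $0$-type, $D(u)$ is the largest set $L$ of letters such that each $h\in L$ has a view satisfying $\Delta$ with all successor letters in $L$. For $u=(a,(N_i)_i)$, a letter $h$ belongs to $D(u)$ iff its visible part is $a$ and some view $(h,(L_i)_i)$ satisfies $\Delta$, where each $L_i$ is contained in $\bigcup_{u'\in N_i}D(u')$ and meets every $D(u')$ with $u'\in N_i$. Necessity is immediate, and sufficiency follows by attaching disjoint models to a new root.

Fix $\mathcal G$, and let $P_n$ be the set of pairs $(\mathcal V(u),D(u))$ for $n$-types $u$. The recursions compute $P_{n+1}$ from $P_n$ alone, and (a) and (b) depend only on $P_n$. The sets $P_n$ are subsets of one finite set. It therefore suffices to compute $P_1,P_2,\dots$ until a value repeats, for each of the finitely many $\mathcal G$. All sets involved, including those in Definitions 5 and 6, arise from the input by a fixed number of products and power sets. The running time is thus elementary. ∎

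### Proof of Lemma 2

**Part 1.** We prove the following implications by induction on the rank of the root $w$, and for each root in the order listed.

1. *$\mathsf{Zero}(a)$ implies $|a|=0$.* This is immediate.
2. *$\mathsf{Le}(a,a',b,b')$ implies $|a'|\le|b'|$.* Use induction on $|a'|$. The predicates $\mathsf{Zero}$ and $\mathsf{Succ}$ in its condition have roots $a$ and $b$, whose ranks are below $|w|$.
3. *Each of the four abbreviations implies the indicated inequality of ranks.* This follows from item 2, the hypothesis at root $b$, and the fact that $a$ has successors of all smaller ranks.
4. *$\mathsf{Succ}(a,b)$ implies $|b|=|a|+1$.* The first conjunct gives $|a|<|b|$. The second gives $|b|-1\le|a|$.
5. *$\mathsf{Run}_q(a,b,t)$ implies that $\mathcal C$ halts from $(q,|a|,|b|)$ within $|t|$ steps.* Use induction on $|t|$ with items 1 and 4.
6. *$\mathsf{Out}$ implies that $\mathcal C$ halts in fewer than $|w|$ steps.* The first disjunct is covered by the hypothesis at root $a$, and the third by item 5. The second is false, since some successor of $w$ has the same rank as $b'$.

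Suppose that $\mathcal C$ makes at least $|w|$ steps and $\mathsf{Main}$ holds at $w$. By item 6, the second disjunct of its condition holds. Apply it to a successor $b$ of rank $j+1$, and use items 1 and 4.

**Part 2.** Suppose that $\mathcal C$ halts after exactly $N$ steps. Its counters never exceed $N$. In any frame, call a world *small* if it has a rank and this rank is at most $N$. Interpret the predicates as follows.

- $\mathsf{Zero}(a)$ holds iff $a$ has no successor.
- $\mathsf{Le}(a,a',b,b')$ holds iff $a,b$ are small and $|a'|\le|b'|$.
- $\mathsf{Succ}(a,b)$ holds iff $a,b$ are small and $|b|=|a|+1$.
- $\mathsf{Run}_q(a,b,t)$ holds iff the root has successors of all ranks $0,\dots,N$, the worlds $a,b,t$ are small, and $(q,|a|,|b|)$ is the configuration after $N-|t|$ steps.
- $\mathsf{Out}$ holds iff the root is not small.
- $\mathsf{Main}$ holds everywhere.

Having rank $j$ is expressed by an atom-free formula of modal depth $j+1$. Thus $k=N+2$ has the required property.

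A small world has successors of all smaller ranks and no others. So for small $a,b$ the four abbreviations express exactly the indicated inequalities. It follows that $\mathsf{Zero}$, $\mathsf{Le}$ and $\mathsf{Succ}$ are supported. For $\mathsf{Run}_q$ with $q$ not halting, we have $|t|\ge1$, and the root has the successors needed for the next configuration. The condition of $\mathsf{Main}$ holds by its second disjunct at small worlds, and by its first elsewhere.

It remains to support $\mathsf{Out}$ at a world $w$ that is not small. If some successor is not small, the first disjunct holds. Otherwise the ranks of the successors form a subset of $\{0,\dots,N\}$. If this is the whole set, the third disjunct holds with $|a|=0$ and $|t|=N$. If not, it is not an initial segment, since $w$ would then be small. So some rank $j$ is missing although a successor $b$ has larger rank. A successor $b'$ of $b$ with rank $j$ verifies the second disjunct. ∎

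### Proof of Theorem 2

Say that a world $z$ of a product $\mathcal M\otimes\mathcal E$ *displays* $(\theta,g)$ if the shape of $\theta$ has an assignment $\hat g$ in the product such that $z\,R\,\hat g(*)$ and, for each pointer $v$ of the shape, $\hat g(v)$ is a copy of $g(v)$ satisfying $\mathrm O_0\ell_{\theta,v}$.

Suppose that $\mathcal E$ does not change which pointers own an object $o$. Then the instance of $\lVert\theta\rVert$ at $o$ holds at $z$ iff $z$ displays some $(\theta,g)$ with $o\in\mathcal O_v(g(v))$ for all $v$.

**Part 1.** Take $k$ and the interpretation of Lemma 2(2). The *signature* of an assignment $g$ records, for each pointer $v$ of level $j$, the $(k+2-j)$-bisimilarity class of $g(v)$ in the frame $(W,R)$. Whether $g$ satisfies a condition depends only on its signature. This follows by induction on conditions. For quantifiers, the class recorded for $\bar v$ determines the classes available for $v$.

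The event model has an event $\circ$ with precondition $\top$. It also has an event $(\theta,\tau,v)$ for each subcondition $\theta$, each signature $\tau$ of assignments satisfying $\theta$, and each $v$ in the shape of $\theta$. Its precondition defines the class $\tau(v)$. There are finitely many events.

Every event gives $c$ to agent 0. The event $(\theta,\tau,v)$ also gives her $\ell_{\theta,v}$ and removes her other labels, while $\circ$ removes all her labels. The objects of other agents are unchanged.

Every event has 1-arrows to $\circ$ and to all events $(\theta,\tau,*)$, and a 2-arrow to $\circ$. For $v\neq *$ there is also a 1-arrow from $(\theta,\tau,\bar v)$ to $(\theta,\tau,v)$. There are no other arrows.

If $\hat g$ is as in the definition of displaying, then $\hat g(*)$ has an event $(\theta,\tau,*)$. The arrows and labels force each $\hat g(v)$ to have the event $(\theta,\tau,v)$, so $g$ has signature $\tau$. Conversely, every assignment satisfying $\theta$ lifts in this way. Hence
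$$(w,s)\text{ displays }(\theta,g)\quad\text{iff}\quad w\,R\,g(*)\text{ and }g\text{ satisfies }\theta.\tag{1}$$

Let $\mathcal M\in\mathfrak M(\Gamma_{\mathcal C})$. In the product, (A1)–(A3) hold because $\circ$ is always available and $\mathrm O_0c$ is true everywhere. Schema (B1) follows from (1), since $\theta_{\mathsf{Main}}$ holds everywhere. Schemas (B2)–(B5) follow from (1) and the truth clauses for conditions.

For (B6), suppose that $(w,s)$ displays $(P[\iota],g)$. Then $g\circ\iota\in J(P)$, so $g\circ\iota$ satisfies $\theta_P$. By (1), the pair $(\theta_P,g\circ\iota)$ is displayed by $(w,s)$ if $\iota(*)=*$, and by its successor $(g(*),\circ)$ otherwise.

Thus the event model is safe, and $\circ$ achieves the task.

**Part 2.** Let $\mathcal E$ be as in the statement. Call a world *active* if it satisfies $\mathrm O_0c$. Let $\mathcal N$ have worlds $\mathbb N\cup\{\omega\}$, with $R_1$ the relation $>$ and a 2-arrow from every world to $\omega$. Its other relations are empty and all basic formulas are false. Then $\mathcal N\in\mathfrak M(\Gamma_{\mathcal C})$, and each $n\in\mathbb N$ has rank $n$.

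*Step 1: $\omega$ has an active copy in $\mathcal N\otimes\mathcal E$.* Take $\mathcal M\in\mathfrak M(\Gamma_{\mathcal C})$ and an inactive world $w$ with an active copy $(w,s)$. Let $k$ be the modal depth of $\mathsf{pre}(s)$.

To the disjoint union of $\mathcal M$ and $\mathcal N$, add a world $u^j$ for each $j\le k$ and each $u$ reachable from $w$ by a 2-path of length $j$. It has the basic formulas of $u$ and, for $i\ne2$, the same $i$-successors as $u$. If $j<k$, its 2-successors are the worlds $u_1^{j+1}$ with $uR_2u_1$. If $j=k$, its only 2-successor is $\omega$.

The new worlds are inactive by (A3), so the resulting model belongs to $\mathfrak M(\Gamma_{\mathcal C})$. The world $w^0$ is $k$-bisimilar to $w$, so $(w^0,s)$ exists and is active. By safety and (A3), it starts a 2-path of length $k+1$ through active worlds. This path ends at a copy of $\omega$. Since $\mathcal N$ is a generated submodel, that copy is an active world of $\mathcal N\otimes\mathcal E$.

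*Step 2: no successor is lost.* Fix an object $o$ mentioned in neither $\mathcal E$ nor $\Gamma_{\mathcal C}$. Changing the ownership of $o$ in $\mathcal N$ changes nothing in the product except the ownership of $o$, which copies inherit.

Given $uRu'$, make $\mathrm O_1o$ true only at $u$ and $\mathrm O_2o$ true only at $u'$. The model remains in $\mathfrak M(\Gamma_{\mathcal C})$. By safety and (A1), every copy of $u$ has an $R$-successor that is a copy of $u'$.

*Step 3: the displayed assignments form a supported interpretation.* Define $J$ on $(\mathbb N,>)$ by letting $g\in J(P)$ iff some active world displays $(\theta_P,g)$. We show by induction on $\theta$ that, if an active world $z$ displays $(\theta,g)$, then $g$ satisfies $\theta$ under $J$.

To *mark* an assignment $g$, make $\mathrm O_vo$ true exactly at $g(v)$ for each $v$ in its domain, with no other ownership of $o$. The marked model belongs to $\mathfrak M(\Gamma_{\mathcal C})$, so the instances of (B1)–(B6) at $o$ hold at $z$.

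- The case $\top$ is trivial. For $\bot$, $\wedge$ and $\vee$, mark $g$ and apply (B2) or (B3).
- For $\exists v\,\theta'$, mark $g$. By (B4), $z$ displays $(\theta',g')$ for some extension $g'$ of $g$.
- For $\forall v\,\theta'$, mark an arbitrary extension $g'$ of $g$. By Step 2, the antecedent of (B5) holds at $z$. So $z$ displays $(\theta',g')$.
- For $P[\iota]$, mark $g$. By (B6), $z$ or one of its successors displays $(\theta_P,g\circ\iota)$. That world is active by (A2), so $g\circ\iota\in J(P)$.

The induction hypothesis completes the first three cases. Hence $J$ is supported. By Steps 1 and 2 and (B1), marking the assignment $*\mapsto n$ shows that $\mathsf{Main}$ holds at every $n$.

*Step 4: counting events.* This is a fooling-set argument, as in [11]. Suppose that $\mathcal C$ makes at least $n$ steps. By Lemma 2(1), for each $j<n-1$ the assignment $(*,a,b)\mapsto(n,j,j+1)$ belongs to $J(\mathsf{Succ})$. Choose a corresponding $\hat g_j$, with $\hat g_j(*)=(n,s_j)$.

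If $s_j=s_{j'}$, we can combine $\hat g_j(a)$ with $\hat g_{j'}(b)$ and obtain $(n,j,j'+1)\in J(\mathsf{Succ})$. Lemma 2(1) then gives $j=j'$. So $s_0,\dots,s_{n-2}$ are distinct. ∎

### Proof of Corollary 1

The model $\mathcal N$ has inactive worlds, so every witness meets the hypothesis of Theorem 2(2). Event models are finite. By Theorem 2, both questions in items 1 and 2 therefore have a positive answer for $\Gamma_{\mathcal C}$ exactly when $\mathcal C$ halts. A computable bound on the number of events would bound the running time of every halting machine, which proves item 3.

For membership in $\Sigma^0_1$, it suffices to decide whether a given $\mathcal E$ is a witness. Apply Step 1 of the proof of Lemma 1, which makes no assumption on depth, with the objects of $\mathcal E$ added to $C$ and its atoms added to the static ones. Then $\mathcal E^\flat=\mathcal E$. So $\mathcal E$ is a witness iff $\Delta$ globally entails $\varphi\to\langle\mathcal E\rangle\psi$ and all formulas $[\mathcal E,s]\gamma$ with $s\in S$ and $\gamma\in\Delta$. This is decidable. ∎

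### Proof of Theorem 3

Delete (A3) from $\Gamma_{\mathcal C}$, take an atom $p$, and read $\Diamond\chi$ throughout as
$$\big(p\wedge\Diamond_1(\neg p\wedge\chi)\big)\vee\big(\neg p\wedge\Diamond_2(p\wedge\chi)\big),$$
with $\Box$ its dual. Modal depth is unchanged. This is the diamond of a derived relation $R$, which consists of the 1-arrows from $p$-worlds to $\neg p$-worlds and the 2-arrows from $\neg p$-worlds to $p$-worlds. We show that the task has a witness iff $\mathcal C$ halts.

**If there is a witness.** Unravel $(\mathbb N\cup\{\omega\},>)$ from $\omega$ into a tree. Make $p$ true exactly at even depths, and let nothing be owned. Each world at even depth forms a 1-class with its children, and each world at odd depth forms a 2-class with its children. All remaining classes are singletons.

This S5 model belongs to $\mathfrak F$ and satisfies the schemas. Its derived relation is the tree, and every world except the root has a rank. The witness gives the root an active copy. Steps 2–4 in the proof of Theorem 2(2) now apply, with $J$ defined on the non-root worlds and $n$ replaced by the child of the root that has rank $n$. If $\mathcal C$ did not halt, the witness would have infinitely many events.

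**If $\mathcal C$ halts.** Start from the event model of Theorem 2(1), reading its preconditions with the new diamond. Form events $(r,s,r',\varepsilon)$, where $r,s,r'$ are old events, $rT_1s$, $\varepsilon\in\{p,\neg p\}$, and either $r'=s$ or $s=\circ$. Such an event has precondition $\mathsf{pre}(s)\wedge\varepsilon$ and the effects of $s$. We call $s$ its *role*.

If $\varepsilon=p$, its 1-key is $r'$ and its 2-key is $r$. If $\varepsilon=\neg p$, the keys are exchanged. For $i=1,2$, relate two events when their $i$-keys agree. Give the other agents the universal relation.

These are equivalence relations, so the product preserves reflexivity, symmetry, transitivity and Euclideanness. Every class contains events of role $\circ$ with preconditions $p$ and $\neg p$, so seriality is preserved too.

Consider a copy of $w$ under $(r,s,r',\varepsilon)$. Its derived successors are copies of derived successors of $w$. Over each of these, their roles are exactly the executable members of $T_1[r']$. This set contains $\circ$ and all events $(\theta,\tau,*)$, and it equals $T_1[s]$ whenever $s\ne\circ$. Hence equivalence (1) holds for the derived relation. The verification of (A1), (A2) and (B1)–(B6) is unchanged, and the events of role $\circ$ achieve the task. ∎
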